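# The welfare loss of deterministic polynomial-time incentive-compatible mechanisms in mobility-as-a-service auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the pay-as-you-go auction of Xi, Liu, Rey, Waller and Kilby (2020), each user submits several bids for mobility resources, and at most one is accepted. Those authors state a competitive ratio of at most $(1-R)(1-1/e)$, where $R$ is the largest share of the available resources that one bid requests. We take resource requirements to be public, and we use the benchmark in which the bidders and available resources of each time slot are given. In this setting a deterministic, polynomial-time, incentive-compatible mechanism attains a ratio greater than $1-R$. Our main result is that the remaining loss cannot be reduced by more than a factor of four. If willingness to pay ranges over all nonnegative rationals and $\mathrm P\ne\mathrm{NP}$, then for every $\kappa<1/4$ no such mechanism guarantees the ratio $1-\kappa R$. This holds even for one time slot, and even if the guarantee is required only when $R$ is below a fixed threshold. It needs no assumption on the form of the mechanism. Under the exponential time hypothesis, the same construction shows that the exponent $O(1/\varepsilon)$ in the running time of the Dobzinski–Nisan approximation scheme is optimal among deterministic incentive-compatible schemes.

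**Keywords:** Auctions/bidding, Incentive-compatibility, Multi-unit auctions, Computational complexity, Mobility-as-a-Service.

## 1. Introduction

A Mobility-as-a-Service (MaaS) platform sells trips that may combine several travel modes. Its regulator wants to give scarce resources to the users who value them most, but does not know their willingness to pay (WTP). An auction can elicit this information if it is incentive-compatible (IC), and it must also run quickly. This study asks how much social welfare a deterministic auction has to give up to meet both requirements.

We review auctions for MaaS (Section 1.1), multi-unit auctions (Section 1.2) and online benchmarks (Section 1.3), and then list our results (Section 1.4).

### 1.1. Auctions in MaaS systems

Xi et al. (2020) introduced the pay-as-you-go (PAYG) auction studied here. For their deterministic primal-dual algorithm they state the competitive ratio
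$$\Theta=(1-R)(1-1/\alpha),\qquad \alpha=(1+R)^{1/R}<e. \tag{1}$$
This guarantee leaves a loss of more than 36%, however small the bids are. Their pay-as-a-package variant accepts fractions of bids. It is a linear program, so the Vickrey–Clarke–Groves (VCG) mechanism solves each of its slots exactly. We therefore concentrate on PAYG.

### 1.2. Incentive-compatibility in multi-unit auctions

One PAYG slot is a multi-unit auction with multi-minded bidders. Without incentives, it has a fully polynomial-time approximation scheme (FPTAS). Deterministic IC FPTASs exist for single-minded bidders (Briest et al., 2005) and for single-crossing domains (Babaioff et al., 2023). With randomization, Dobzinski and Dughmi (2009) gave an FPTAS that is truthful in expectation, and Vöcking (2012) gave a universally truthful approximation scheme.

The closest work is Dobzinski and Nisan (2010). Their deterministic IC scheme has ratio $1-\varepsilon$ for each fixed $\varepsilon$, and its running time has exponent $O(1/\varepsilon)$. They also proved that a polynomial-time mechanism *with VCG payments* cannot beat $1-1/n$ with $n$ bidders unless $\mathrm P=\mathrm{NP}$. They left the power of other IC mechanisms open. Impossibility results beyond VCG assume that all items are always allocated (Lavi et al., 2003), or that the allocation does not depend on the unit of money (Dobzinski and Nisan, 2015). Both are based on two-bidder instances, which are easy when the bids are listed explicitly.

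### 1.3. Online resource allocation problems

The offline program of Xi et al. treats the available resources $A_t$ of each slot as constants. Its sums range over all slots up to a user's departure, but bundles are defined, and dual constraints are checked, only for the slot in which she bids. We accordingly read this benchmark as the sum of the slot optima.

Our positive result makes no claim against a planner who may move users between slots or save resources for later users. Against the latter, the problem contains online knapsack, for which no constant ratio exists (Zhou et al., 2008). Ekbatani et al. (2025) give logarithmic bounds for reusable resources. Our negative result uses a single slot, so it holds for all these benchmarks.

### 1.4. Our contributions

- We remove the factor $1-1/\alpha$ from (1). A deterministic polynomial-time IC mechanism obtains more than $1-R$ times the integer benchmark, and it also improves (1) against the linear relaxation (Proposition 1). The mechanism adapts the rounding method of Dobzinski and Nisan (2010). Only the rounding unit and the analysis in terms of $R$ are ours.
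- Our main result is that the factor $1-R$ is nearly optimal. For unrestricted rational WTP, no deterministic polynomial-time IC mechanism guarantees $1-\kappa R$ with $\kappa<1/4$, unless $\mathrm P=\mathrm{NP}$ (Proposition 2). Up to the factor four, this extends the $1-1/n$ barrier from VCG payments to all deterministic IC mechanisms, in markets where every bid is small.
- Under the exponential time hypothesis (ETH), and on the same domain, no deterministic IC scheme with ratio $1-\varepsilon$ has a running time with exponent $o(1/\varepsilon)$ (Corollary 2).

Section 2 describes the auction, Section 3 gives the mechanism, Section 4 proves the impossibility results, and Section 5 concludes.

## 2. Auction-based mechanisms for MaaS systems

### 2.1. Problem statement

At slot $t\in\Omega$, a set $\mathcal I(t)$ of users competes for $A_t$ units of mobility resources. Each user takes part in one slot. The amount $A_t$ may depend on earlier slots in any way.

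User $i$ has a set $\mathcal J_i$ of bids. Bid $j$ asks to cover distance $D_i$ in time $T_{ij}$, and it requires $Q_{ij}=D_i^2/T_{ij}$ resources. These data are rational and public. We discard bids that have no feasible combination of travel modes or that have $Q_{ij}>A_t$, and then users and slots with no bids. Put
$$\overline Q_t=\max_{i\in\mathcal I(t),\,j\in\mathcal J_i}Q_{ij},\qquad R_t=\overline Q_t/A_t,\qquad R=\max_tR_t .$$

### 2.2. Auction model

The WTP $v_i(j)$ of user $i$ for bid $j$ is private, and it may be any nonnegative rational. Rejection counts as a null bid with zero resources and zero value. An *allocation* $x$ gives one bid $x_i$, possibly null, to each user.

A *mechanism* is a deterministic algorithm that reads the public data and the reported WTP. It returns an allocation with $\sum_iQ_{ix_i}\le A_t$ and a rational payment for each user. Numbers are written in binary. Utility is value minus payment. The mechanism is *IC* if no user can gain by misreporting her vector $v_i$, whatever the others report.

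We use two standard facts, the taxation principle and weak monotonicity (see Bikhchandani et al., 2006).

**Lemma 1.** *Fix an IC mechanism and the reports of all users except $i$.*

*(a) The payment of $i$ depends only on the bid she receives.*

*(b) If reports $v_i$ and $v_i'$ receive $j$ and $j'$, then $v_i'(j)-v_i'(j')\le v_i(j)-v_i(j')$.*

*Proof.* Let the two payments be $p$ and $p'$. IC gives $v_i'(j)-v_i'(j')\le p-p'\le v_i(j)-v_i(j')$. This proves (b), and the case $j=j'$ proves (a). ∎

## 3. Online mobility resource allocation

### 3.1. Mathematical programming formulations

**Model 1** (allocation at slot $t$).
$$\max\ \sum_{i\in\mathcal I(t)}v_i(x_i)\quad\text{subject to}\quad\sum_{i\in\mathcal I(t)}Q_{ix_i}\le A_t .$$

Let $Z^{IP}$ be the sum over all slots of the optimum of Model 1. Let $Z^{LP}$ be the corresponding sum when each user may receive a convex combination of bids. Xi et al. also require accepted bids to meet a unit price. Omitting this requirement can only raise the benchmark.

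Fix a rational $\delta\in(0,1/2]$. With $n=|\mathcal I(t)|$, put $\theta=\overline Q_t/\lceil n/\delta\rceil$ and $\widehat Q_{ij}=\theta\lceil Q_{ij}/\theta\rceil$. Then
$$Q_{ij}\le\widehat Q_{ij}\le\min\{Q_{ij}+\theta,\ \overline Q_t\},\qquad n\theta\le\delta\overline Q_t. \tag{2}$$

**Model 2** (rounded allocation at slot $t$). This is Model 1 with $\widehat Q_{ij}$ in place of $Q_{ij}$.

### 3.2. Online algorithm and competitive ratio

**Algorithm 1.** At each slot:

▷ **Step 1.** Compute the numbers $\widehat Q_{ij}$.

▷ **Step 2.** Find an optimal solution $x$ of Model 2 and allocate it.

▷ **Step 3.** Charge user $i$ the optimum of Model 2 without her, minus $\sum_{h\ne i}v_h(x_h)$.

**Proposition 1.** *With public resource requirements, Algorithm 1 is IC and runs in polynomial time. Truthful users have nonnegative utility. With $q=\lfloor1/R\rfloor$, so that $q/(q+1)>1-R$, its social welfare is at least*
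$$\frac q{q+1}\,Z^{IP}\qquad\text{and at least}\qquad\frac{1-R}{1+\delta R}\,Z^{LP}.$$

*Proof.* The feasible set of Model 2 does not depend on the reports, so the usual VCG argument applies (Nisan and Ronen, 2007). The utility of user $i$ is her true value plus the reported values of the others, minus a term that she cannot influence. A truthful report maximizes this expression, and the maximum is nonnegative.

Every rounded total is a multiple of $\theta$ and is at most $n\lceil n/\delta\rceil\theta$. Dynamic programming over this total solves Model 2 in $O(Nn^2/\delta)$ arithmetic operations, where $N$ is the number of bids. It remains to prove the two bounds in one slot.

Let $x^*$ be optimal for Model 1, and let $\xi=\sum_i\widehat Q_{ix_i^*}-A_t$. If $\xi\le0$, nothing is lost. Otherwise $0<\xi\le\overline Q_t/2$ by (2). Make each user with $\widehat Q_{ix_i^*}\ge\xi$ a group by herself. Collect the other users greedily into groups of rounded size in $[\xi,2\xi)$, until less than $\xi$ is left over.

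Each group has size at most $\overline Q_t$, and the groups together have size greater than $A_t$. Hence there are more than $1/R_t$ groups, so there are at least $q+1$. Rejecting the least valuable group makes $x^*$ feasible for Model 2. This proves the first bound.

For the second bound, multiply an optimal fractional solution of Model 1 by $(1-R_t)/(1+\delta R_t)$. By (2), its rounded size is then at most $A_t-\overline Q_t$. Consider the relaxation of Model 2 with this smaller capacity. It has one equation per user and one capacity constraint, so a basic optimal solution splits at most one user. Give her the more valuable of her two bids. This does not lower the value, and it adds at most $\overline Q_t$ to the rounded size. ∎

Since $1/(1+\delta R)\ge2/3>1-1/e$, both bounds improve (1) for every $R<1$. At $R=0.01$, the guarantee against $Z^{IP}$ rises from about $0.624$ to $0.990$.

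## 4. Upper bound on the competitive ratio

### 4.1. Motivation

We will show that the payments of a sufficiently accurate IC mechanism reveal the exact optimum of a knapsack problem. The idea that three competing outcomes force prices to be linear goes back to Roberts (1979); see also Lavi et al. (2003). Studying payments with the help of the approximation guarantee follows Dobzinski and Nisan (2015).

Small bids create an additional obstacle. Most users are served in every good allocation, and the mechanism might use their reports to decide how coarsely to approximate. To exclude this, we arrange the users in two queues of opposite order. The user at the head of a queue is marginal, and this restricts how her report can affect prices. She can pass the role to a neighbour without changing the relevant price differences. We can therefore shrink all values towards zero, one user at a time, while the pricing errors stay constant. These errors are bounded by the scale of the values, so they must vanish.

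### 4.2. A market with small bids

An instance of *multiple-choice knapsack* has $n$ classes of items and an integer budget $r\ge0$. Item $j$ of class $i$ has a nonnegative integer size $r_{ij}$ and profit $\pi_{ij}$. A choice $x$ of one item per class *fits* if $\sum_ir_{ix_i}\le r$. We assume that some choice fits and that sizes within a class are distinct. The task is to find the largest profit $\pi^*$ of a choice that fits. With two items per class, this includes the NP-hard knapsack problem.

Put $\rho=1+r+\sum_i\max_jr_{ij}$, $u=\rho+1$ and $U=(n+1)u$. The market has one slot with $A_1=(6n+1)U$ and users $0,1,\dots,n$. Each user $i\ge1$ has the following bids. The level of a bid will determine its approximate value.

| Bid | Resources | Level |
|---|---|---|
| full bid $j$, for each item $j$ of class $i$ | $6U+r_{ij}$ | 4 |
| reduced bid $\mathsf e$ | $5U+iu$ | 3 |
| reduced bid $\mathsf f$ | $3U+(n+1-i)u$ | 2 |
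| reduced bid $\mathsf g$ | $U$ | 1 |

A bid $o$ of user 0 is described by its *room*, which is the part of $A_1$ that it leaves to the others.

| Bid $o$ | Room | $c_o$ |
|---|---|---|
| $X$ | $6nU+r$ | 0 |
| $Y$ | $6nU+\rho$ | 0 |
| $E_h$, $1\le h\le n$ | $(6n-1)U+hu+\rho$ | 1 |
| $F_h$, $1\le h\le n$ | $(6n-3)U+(n+1-h)u+\rho$ | 2 |
| $G$ | $(6n-5)U+\rho$ | 3 |

All requirements are positive and at most $6U+\rho$. Since $n\rho\le U$, we have $R\le1/n$. To realize these bids as trips, take $D_i=1$ and $T_{ij}=1/Q_{ij}$, with two modes of zero inconvenience cost whose speeds bracket all requested speeds.

Through Lemma 9, fix $\kappa\in(0,1/4)$ and assume $n\ge6/(1-4\kappa)$. **Fix also an IC mechanism that always obtains at least $1-\kappa/n$ times the optimum in this market.**

**Definition 1.** A *scale* is a rational $\lambda>0$. Its *window* of level $\ell$ is the open interval $(\ell\lambda,(\ell+n^{-2})\lambda)$. A profile $v=(v_1,\dots,v_n)$ is *admissible at $\lambda$* if the following conditions hold.

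1. For each $i$, the largest value $\beta_i$ of a full bid lies in the window of level 4.
2. Each reduced bid is *closed* (value zero) or *open* (value in its window). At most one user has $\mathsf g$ open.
3. Some user $h$, called a *holder*, has $\mathsf e$ or $\mathsf f$ or both open. All users $i<h$ have $\mathsf f$ open and $\mathsf e$ closed. All users $i>h$ have $\mathsf e$ open and $\mathsf f$ closed.

A full bid of user $i$ is *live* if its value exceeds $\beta_i-\lambda$. A user is *flat* if all her live bids have values in the window of level 4. A profile is flat if all its users are. A user is *pinned to $j$* if $j$ is her only full bid with positive value.

**Definition 2.** At an admissible profile, the following bids of user 0 are *valid*:

- $Y$;
- $X$, if the profile is flat and some choice of live bids fits;
- $G$, if some user has $\mathsf g$ open;
- $E_h$ (respectively $F_h$), if $h$ is a holder with $\mathsf e$ (respectively $\mathsf f$) open.

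Let $o$ be valid. An allocation to users $1,\dots,n$ is *regular for $o$* if it respects the room of $o$ and gives everyone a live bid, with the following exceptions. For $E_h$, user $h$ receives $\mathsf e$. For $F_h$, she receives $\mathsf f$. For $G$, the user with $\mathsf g$ open receives $\mathsf g$.

Let $J_h(o,v)$ be the set of bids that user $h$ receives in allocations regular for $o$. Let $W_v(o)$ be the largest welfare of users $1,\dots,n$ within the room of $o$, and put $S=\sum_i\beta_i$.

**Lemma 2.** *If $o$ is valid, then $S-(c_o+1/n)\lambda\le W_v(o)\le S$. Every allocation within the room of $o$ with welfare at least $W_v(o)-(1-2/n)\lambda$ is regular for $o$.*

*Proof.* The upper bound is clear. For the lower bound with $o=X$, take live bids that fit. Each loses less than $n^{-2}\lambda$. For the other bids, take the regular allocation that uses the most valuable full bids.

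Assign a cost to each user's outcome. A live bid costs 0, and any other full bid costs 1. Open bids $\mathsf e,\mathsf f,\mathsf g$ cost $1,2,3$. Everything else costs 4. An outcome of cost $c$ has value at most $\beta_i-c(1-n^{-2})\lambda$. As $n>4$, an allocation of total cost at least $c_o+1$ has welfare at most
$$S-(c_o+1-4n^{-2})\lambda<W_v(o)-(1-2/n)\lambda .$$
So the total cost is at most $c_o$. This settles $X$ and $Y$.

Since $nu+\rho<U$, the rooms of $E_h,F_h,G$ force savings of at least $1,3,5$ multiples of $U$ relative to $6nU$. The bids $\mathsf e,\mathsf f,\mathsf g$ save $1,3,5$ multiples. Within cost $c_o$, the only way to save enough is one open bid $\mathsf e$, $\mathsf f$ or $\mathsf g$, respectively. All other users then have live bids.

For $E_h$, an open $\mathsf e$ belongs to a user $i\ge h$. If $i>h$, the room is exceeded because $u>\rho$. The case of $F_h$ is symmetric. ∎

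### 4.3. Prices and monotonicity

Let $o\ne o'$ be valid, and let $s$ be rational with $|s|\le5\lambda$. In the *test* $(o,o',s)$, user 0 reports $10\lambda$ for $o$, $10\lambda+s$ for $o'$, and zero for her other bids. Write $p_v(o)$ for her payment when she receives $o$ against $v$. By Lemma 1, it depends only on $v$ and $o$. Put
$$\Delta_v(o,o')=p_v(o')-p_v(o).$$

**Lemma 3.** *Let $v$ be admissible at $\lambda$, and let $o\ne o'$ be valid.*

*(a) In each test, user 0 receives $o$ or $o'$, and the others receive an allocation regular for that bid. Both prices exist. She receives $o$ if $s<\Delta_v(o,o')$ and $o'$ if $s>\Delta_v(o,o')$. Moreover,*
$$\bigl|\Delta_v(o,o')-\bigl(W_v(o)-W_v(o')\bigr)\bigr|\le\lambda. \tag{3}$$

*Now let $v'$ be admissible at $\lambda$, differ from $v$ only in user $h$, and also have $o,o'$ valid.*

*(b) Suppose that $\Delta_{v'}(o,o')<s<\Delta_v(o,o')$. Let $h$ receive $j$ at $v$ and $j'$ at $v'$ in the test $(o,o',s)$. Then $j\in J_h(o,v)$, $j'\in J_h(o',v')$, and $v_h'(j)-v_h'(j')\le v_h(j)-v_h(j')$.*

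*(c) If $v_h'(j)-v_h'(j')>v_h(j)-v_h(j')$ for all $j\in J_h(o,v)$ and $j'\in J_h(o',v')$, then $\Delta_{v'}(o,o')\ge\Delta_v(o,o')$.*

*Proof.* The optimum in a test is at most $S+15\lambda\le(4n+16)\lambda$. The mechanism therefore loses at most $(4\kappa+4/n)\lambda\le(1-2/n)\lambda$. If user 0 received neither bid, the welfare would be at most $S$, while the optimum exceeds $S+6\lambda$. So she receives one of them, and Lemma 2 gives regularity.

We have $|W_v(o)-W_v(o')|<4\lambda$, and the loss is less than $\lambda$. Thus she receives $o$ at $s=W_v(o)-W_v(o')-\lambda$ and $o'$ at $s=W_v(o)-W_v(o')+\lambda$. By IC, receiving $o$ implies $s\le\Delta_v(o,o')$, and receiving $o'$ implies $s\ge\Delta_v(o,o')$. This proves (a), and it shows that $|\Delta_v(o,o')|<5\lambda$.

Part (b) follows from (a) and Lemma 1(b). If (c) failed, a rational $s$ between the two price differences would contradict (b). ∎

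The next lemma is a version of Pexider's functional equation that allows arbitrary tie-breaking.

**Lemma 4.** *Let $\phi_1,\phi_2$ be bounded functions on the rational points of an open rectangle $I_1\times I_2$, and let $\phi_3=\phi_1-\phi_2$. Put $\ell_1(y)=y_1$, $\ell_2(y)=y_2$ and $\ell_3(y)=y_1-y_2$. Suppose that, for each $m$, $\ell_m(y)<\ell_m(y')$ implies $\phi_m(y)\le\phi_m(y')$. Then there is $w\ge0$ such that each $\phi_m-w\ell_m$ is constant.*

*Proof.* On the interval $\ell_m(I_1\times I_2)$, define $\psi_m(s)=\sup\{\phi_m(y):\ell_m(y)<s\}$. This function is bounded and nondecreasing. Also,
$$\psi_m(s)\le\phi_m(y)\le\psi_m(s')\quad\text{whenever }s\le\ell_m(y)<s'. \tag{4}$$
Let $y$ be a real point such that each $\psi_m$ is continuous at $\ell_m(y)$. Approximating $y$ by rational points gives $\psi_3(y_1-y_2)=\psi_1(y_1)-\psi_2(y_2)$. This identity holds outside countably many lines, and hence in the sense of distributions.

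Applying $\partial_1+\partial_2$ gives $\psi_1'(y_1)=\psi_2'(y_2)$, so both derivatives equal one constant $w\ge0$. Thus $\psi_1$ and $\psi_2$ are affine almost everywhere. Being monotone, they are affine everywhere. Now (4) gives the claim. ∎

### 4.4. Changing one report at a time

For a flat user $h$ and one of her live bids $j$, let $v^j$ be the profile obtained by setting her other full values to zero.

**Lemma 5.** *Fix $\lambda$, a user $h\ge1$, and the reports of the other users in $\{1,\dots,n\}$. Consider all reports of $h$ that give an admissible profile with $h$ as a holder. There are a number $w$ and functions $M_X,M_Y,M_G$, each defined where its bid is valid, such that*
$$\Delta_v(o,o')=M_o(v)-M_{o'}(v)\qquad\text{for valid }o,o'\in\{X,Y,G\}.$$
*These functions do not depend on $v_h(\mathsf e)$ or $v_h(\mathsf f)$, and they have two further properties.*

*(a) If $J_h(o,v)=J_h(o,v')$ and $v_h'=v_h+\sigma$ on this set, then $M_o(v')=M_o(v)+w\sigma$.*

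*(b) If $h$ is flat and $J_h(o,v)$ consists of full bids, then $M_o(v)=\max_{j\in J_h(o,v)}M_o(v^j)$.*

*Proof.* Fix the full values and the $\mathsf g$-value of $h$, and fix a valid $o\in\{X,Y,G\}$. Let $y=(v_h(\mathsf e),v_h(\mathsf f))$ range over the two windows. By Lemma 3(c), the functions $\Delta_v(E_h,o)$, $\Delta_v(F_h,o)$ and their difference $\Delta_v(E_h,F_h)$ satisfy Lemma 4. We can therefore write
$$\Delta_v(E_h,o)=w\,v_h(\mathsf e)-M_o(v),\qquad\Delta_v(F_h,o)=w\,v_h(\mathsf f)-\gamma-M_o(v), \tag{5}$$
where $M_o(v)$ does not depend on $y$.

The numbers $w$ and $\gamma$ are determined by $\Delta_v(E_h,F_h)=w(y_1-y_2)+\gamma$, so they do not depend on $o$. Nor do they depend on the values that we fixed. Indeed, two choices give affine functions $L,L'$ of $y_1-y_2$ on the same open interval. By Lemma 3(c), $L(s)\le L'(s')$ and $L'(s)\le L(s')$ whenever $s<s'$. Hence $L=L'$.

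Suppose next that $\mathsf e$ is open and $\mathsf f$ is closed. Compare this report with the two reports in which $\mathsf f$ is opened and $v_h(\mathsf e)$ is changed by $\pm\epsilon$. Lemma 3(c) and $\epsilon\to0$ show that the first equation of (5) still holds. Likewise, the second holds when $\mathsf f$ is open and $\mathsf e$ is closed. Subtracting the equations for $o$ and $o'$ gives $\Delta_v(o,o')=M_o(v)-M_{o'}(v)$ in all cases. For (a) and (b), we may thus assume that $\mathsf e$ and $\mathsf f$ are both open.

(a) The largest value on $J_h(o,v)$ lies in the same window for both reports, so $|\sigma|<n^{-2}\lambda$. We can therefore choose the $\mathsf e$-values in their window so that $v_h'(\mathsf e)=v_h(\mathsf e)+\sigma\pm\epsilon$, for all small $\epsilon>0$. Lemma 3(c) for the pair $(E_h,o)$, together with (5), gives $|M_o(v')-M_o(v)-w\sigma|\le w\epsilon$. Let $\epsilon\to0$.

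(b) For $j\in J_h(o,v)$, the profile $v^j$ is admissible, $o$ is valid there, and $J_h(o,v^j)=\{j\}$. Let $v^{j\pm}$ be $v^j$ with $v_h(\mathsf e)$ changed by $\pm\epsilon$. Lemma 3(c), applied from $v^{j+}$ to $v$, gives $\Delta_v(o,E_h)\ge\Delta_{v^{j+}}(o,E_h)$. Thus $M_o(v)\ge M_o(v^j)-w\epsilon$.

Conversely, suppose that a rational $s$ satisfies $\max_j\Delta_{v^{j-}}(o,E_h)<s<\Delta_v(o,E_h)$. Let $j$ be the bid that $h$ receives at $v$ in the test $(o,E_h,s)$. Lemma 3(b), applied to $v$ and $v^{j-}$, gives $\epsilon\le0$, a contradiction. Hence $M_o(v)\le\max_jM_o(v^j)+w\epsilon$. Let $\epsilon\to0$. ∎

The *core* of a profile consists of all its full values and $\mathsf g$-values.

**Lemma 6.** *At a fixed scale, and for valid $o,o'\in\{X,Y,G\}$, the number $\Delta_v(o,o')$ depends only on the core of the admissible profile $v$.*

*Proof.* By Lemma 5, a holder may change her $\mathsf e$- and $\mathsf f$-values without changing $\Delta_v(o,o')$, provided that one of them ends up open. If holder $h>1$ opens $\mathsf e$ and closes $\mathsf f$, then $h-1$ is a holder. If holder $h<n$ opens $\mathsf f$ and closes $\mathsf e$, then $h+1$ is a holder.

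Take a target profile with the same core and with holder $h^*$. Pass the holder's role down to user 1. Then pass it up to user $n$, giving the users below $h^*$ their target $\mathsf f$-values. Then pass it down to $h^*$, giving the users above $h^*$ their target $\mathsf e$-values. Finally, change the report of $h^*$. ∎

Any user can be made the holder without changing the core. So **Lemma 5 applies to the core values of every user**, with the core values of the others fixed.

We also need to compare scales. Call $\lambda<\lambda'$ *close* if $\lambda'/\lambda<1+1/(4n^2)$. Their windows then overlap at every level. A core admissible at both scales extends to one profile admissible at both, and the prices $p_v$ do not depend on the scale. Any two scales are joined by a finite monotone chain of close scales. This yields the following principle.

> **Overlap principle.** Suppose that, at each scale in an interval, a price difference is an affine function on the rational points of an open box of cores. If the boxes at close scales overlap, then it is the same affine function at all these scales.

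### 4.5. The prices are exact

**Lemma 7.** *There are $w_1,\dots,w_n\in[2/3,4/3]$ with the following property. At every scale, if $v$ is flat and user $i$ is pinned to $j$ and has $\mathsf g$ open, then*
$$\Delta_v(Y,G)=w_i\,d,\qquad\text{where }d=v_i(j)-v_i(\mathsf g).$$

*Proof.* **Step 1: pinned profiles.** Let each user $h$ be pinned to $x_h$, with $x_i=j$. At a fixed scale, these cores form a box. For $h\ne i$, Lemma 5(a) shows that changing $v_h(x_h)$ moves $M_Y$ and $M_G$ equally. So $\Delta_v(Y,G)$ depends only on $v_i$. Lemma 5(a) for user $i$ then gives $\Delta_v(Y,G)=wd+\gamma$.

By the overlap principle, $w$ and $\gamma$ do not depend on the scale. We have $W_v(Y)-W_v(G)=d$. Taking $d=3\lambda$ in (3) gives $|3\lambda(w-1)+\gamma|\le\lambda$ for every $\lambda$. Hence $\gamma=0$ and $w\in[2/3,4/3]$.

Denote this slope by $w_i(x)$. It does not depend on $x_i$, because Lemma 5 provides one slope for all reports of user $i$.

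**Step 2: independence of the other bids.** Let $x$ and $x'$ differ only at $h\ne i$. Fix a rational $z\ne0$. At each scale $\lambda\ge|z|$, consider the cores in which $h$ has exactly two positive full values, with
$$v_h(x_h)-v_h(x_h')=z,$$
and the other users are as in Step 1. These cores form a box, with $\beta_h$ as the coordinate of $h$. Shifting both of her values leaves her live bids unchanged. As in Step 1, $\Delta_v(Y,G)$ is therefore an affine function $L_z(d)$, and it is the same function at all scales $\lambda\ge|z|$.

If $z>0$, take $\lambda=z$. Then $x_h$ is her only live bid. By Lemma 5(a) with $\sigma=0$, pinning her to $x_h$ changes neither $M_Y$ nor $M_G$. Hence $L_z(d)=w_i(x)d$ for every $z>0$. Symmetrically, $L_z(d)=w_i(x')d$ for every $z<0$.

Now take $\lambda=1$ and $d=3$, and fix $v_h(x_h)$ in its window. For small $|z|$, user $h$ is flat. Lemma 5(a) and (b) then show that $\Delta_v(Y,G)$ is continuous in $z$ at 0. Thus $w_i(x)=w_i(x')$. Changing one coordinate at a time, we conclude that $w_i(x)$ is a constant $w_i$.

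**Step 3: flat profiles.** Use induction on the number of users who are not pinned, and let $h$ be one of them. Both $J_h(Y,v)$ and $J_h(G,v)$ equal her set of live bids. For each live bid $j'$, induction gives $M_Y(v^{j'})=M_G(v^{j'})+w_id$. Take the maximum over $j'$ and apply Lemma 5(b). ∎

**Lemma 8.** *Let $v$ be flat, with $X$ valid and no $\mathsf g$ open. Then*
$$\Delta_v(X,Y)=\max\Bigl\{\sum_iw_iv_i(x_i):\ x\text{ fits and every }x_i\text{ is live}\Bigr\}-\sum_iw_i\beta_i. \tag{6}$$

*Proof.* Suppose first that all users are pinned. By Lemma 5(a) and the overlap principle, $\Delta_v(X,Y)$ depends neither on the values of the pinned bids nor on the scale. Since $W_v(X)=W_v(Y)$, (3) bounds its absolute value by every $\lambda>0$. It is therefore zero, as (6) requires.

Now use induction on the number of users who are not pinned, and apply Lemma 5 to one such user $h$. Open her bid $\mathsf g$ at a fixed value. By Lemma 5(a), this changes neither $M_X$ nor $M_Y$, and $M_G$ does not depend on her full values. Lemma 7 thus gives a constant $K$ such that
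$$M_Y(v^j)=w_hv_h(j)+K\quad\text{for every live bid }j.$$
By Lemma 5(b), $M_Y(v)=w_h\beta_h+K$ and
$$M_X(v)=\max_{j\in J_h(X,v)}\bigl\{\Delta_{v^j}(X,Y)+w_hv_h(j)\bigr\}+K .$$
By induction, the expression in braces equals the maximum in (6) restricted to $x_h=j$, minus $\sum_{i\ne h}w_i\beta_i$. Subtracting $M_Y(v)$ proves (6). ∎

### 4.6. Computational consequences

**Lemma 9.** *The knapsack optimum $\pi^*$ can be computed from $2n+2$ runs of the mechanism, with polynomial additional work. The length of each input is bounded by a fixed polynomial in the length of the knapsack instance.*

*Proof.* Take $\lambda=1$. Suppose that user 0 reports 10 for one valid bid $o$ and zero for the others. The argument of Lemma 3(a) shows that she receives $o$, so one run reveals $p_v(o)$. By Lemma 7, $2n$ runs on pinned profiles reveal $w_1,\dots,w_n$.

Let $\Pi=1+\max_{i,j}\pi_{ij}$ and $\mu=1/(4n^2\Pi)$. Round $w_i$ up to a multiple $\widetilde w_i$ of $1/(10n\Pi)$. Give the full bids the values
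$$v_i(j)=4+\frac1{2n^2}+\frac{\mu\,\pi_{ij}}{\widetilde w_i}.$$
Open every $\mathsf e$ at the midpoint of its window, and close all $\mathsf f$ and $\mathsf g$. Since $\widetilde w_i\ge2/3$, all full values lie in their window. The profile is admissible and flat, and every full bid is live.

Two more runs give $\Delta_v(X,Y)$. By (6),
$$\frac{\Delta_v(X,Y)}\mu=\max_{x\text{ fits}}\sum_i\frac{w_i}{\widetilde w_i}\pi_{ix_i}-\sum_i\frac{w_i}{\widetilde w_i}\max_j\pi_{ij}.$$
As $|w_i/\widetilde w_i-1|\le3/(20n\Pi)$, this number is within $3/10$ of the integer $\pi^*-\sum_i\max_j\pi_{ij}$. Rounding recovers $\pi^*$. ∎

**Proposition 2.** *Let $\kappa<1/4$ and $R_0>0$, and let WTP range over all nonnegative rationals. Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time IC mechanism obtains welfare at least $(1-\kappa R)Z^{IP}$ on all single-slot instances with $R\le R_0$. This holds even though all resource requirements are public.*

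*Proof.* We may assume $\kappa>0$. Given a multiple-choice knapsack instance, add classes with a single item of zero size and profit until $n\ge\max\{6/(1-4\kappa),1/R_0\}$. The resulting market has $R\le1/n\le R_0$. The mechanism therefore has ratio at least $1-\kappa/n$ in it. By Lemma 9, we can compute $\pi^*$ in polynomial time. ∎

Propositions 1 and 2 together give the following.

**Corollary 1.** *In the model of Section 2, let $\kappa^*$ be the infimum of the $\kappa$ for which some deterministic polynomial-time IC mechanism always obtains $(1-\kappa R)Z^{IP}$. If $\mathrm P\ne\mathrm{NP}$, then $1/4\le\kappa^*\le1$.*

For the last result, recall a consequence of ETH. There is $c>0$ such that Subset Sum with $m$ numbers and input length $L$ has no algorithm with running time $2^{cm}L^{O(1)}$ (Impagliazzo et al., 2001; see Jansen et al., 2016).

**Corollary 2.** *Assume ETH, and let WTP range over all nonnegative rationals. No family of deterministic IC mechanisms has ratio $1-\varepsilon$ and running time $f(\varepsilon)L^{o(1/\varepsilon)}$, where $L$ is the input length and $f$ is any function.*

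*Proof.* Fix $n\ge30$, and put $\kappa=1/5$ and $\varepsilon=1/(5n)$. Divide the numbers of a Subset Sum instance into $n$ blocks, each with at most $\lceil m/n\rceil$ numbers. The items of class $i$ are the distinct subset sums of block $i$, with profit equal to size. The budget is the target sum.

Each class has at most $2^{\lceil m/n\rceil}$ items. Lemma 9 therefore decides the instance in time $2^{(m/n)\cdot o(n)}$ times a polynomial, whose degree and coefficients depend only on $n$. For a sufficiently large constant $n$, this contradicts ETH. ∎

Both impossibility results also cover the usual multi-minded model with free disposal. Given a mechanism for that model, run it on the valuations $y\mapsto\max\{v_i(j):Q_{ij}\le y\}$. Then give each user her best reported bid within the quantity assigned to her. A truthful user loses nothing in this last step, and a lying user gains nothing. So IC and the ratio carry over to our model.

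## 5. Conclusion and remarks

### 5.1. Conclusion

Against the slot-by-slot benchmark, the two factors in (1) behave differently. The factor $1-1/\alpha$ can be removed. Unless $\mathrm P=\mathrm{NP}$, a loss proportional to $R$ is unavoidable for deterministic polynomial-time IC mechanisms with unrestricted rational WTP. Truthfulness in expectation avoids this loss, by the FPTAS of Dobzinski and Dughmi (2009).

### 5.2. Remarks and future research

We have not determined $\kappa^*$ within $[1/4,1]$. Proposition 2 concerns a single mechanism that must work as $R$ tends to zero. For a fixed $R$, the Dobzinski–Nisan scheme achieves any fixed ratio below 1. Our proof also uses arbitrarily small positive values, so it does not cover a fixed currency unit or a range of WTP known in advance. Finally, our model has one resource constraint per slot. With advance bookings, several future slots may bind at once, and our positive result does not address that case.
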